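\documentclass[aps,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage{physics}
\usepackage[hidelinks]{hyperref}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\adj}{\dagger}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The 50\% erasure channel simulates every finite-dimensional antidegradable channel}
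\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Antidegradable channels all have zero quantum capacity, but they are not equally useful. We prove that one of the simplest is as useful as any other. Given enough uses, and no other assistance, the qubit erasure channel with transmission probability $\frac12$ simulates every finite-dimensional antidegradable channel to arbitrary accuracy in diamond norm. At transmission probability $\gamma\le\frac12$, the optimal error with unlimited uses is at most $17(1-2\gamma)^{1/5}$, whatever the dimension of the target. Consequently, a sender holding two copies of an unknown state can deliver one copy with vanishing error over the 50\% erasure channel. Moreover, the quantum capacity assisted by free uses of this qubit channel equals the single-letter capacity with symmetric side channels. The value $\frac12$ is special: for all integers $p>q\ge1$, the erasure channel with $\gamma=q/(p+q)$ fails to simulate some $(p,q)$-extendible channel.
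\end{abstract}

\maketitle

\section{Introduction}

A quantum channel is antidegradable if its environment can reproduce its output. No-cloning forces its quantum capacity to vanish, yet such a channel can still be a resource. For example, it can activate another channel of zero capacity~\cite{SmithYard}. Nor are these channels interchangeable. Hastings conjectured that an antidegradable erasure channel cannot simulate a less noisy one, however often it is used~\cite{Hastings}. This was proved by Ahmed and Smith~\cite{AhmedSmith} and by Alhejji \emph{et al.}~\cite{Alhejji}. Castro-Landolt, Ahmed and Smith~\cite{CAS} then showed that, with unlimited uses at transmission probability $0<\gamma\le\frac12$, the best entanglement fidelity for a $d$-dimensional system is
\begin{align}\label{eq:CAS}
\gamma+\frac{1-\gamma}{d}.
\end{align}

At $\gamma=\frac12$, this is the entanglement fidelity of the optimal cloner, and no antidegradable channel does better. For this one task, then, the 50\% erasure channel is as good as no-cloning allows. We ask whether the same is true for every task.

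Throughout, all systems are finite-dimensional. We write
\begin{align}
\Ecal_{\gamma,d}(\rho)=\gamma\rho+(1-\gamma)\tr(\rho)\ket{e}\bra{e}
\end{align}
for the erasure channel on $\C^d$~\cite{BDS}, and $\Ecal_\gamma:=\Ecal_{\gamma,2}$ for the qubit case. The optimal error in simulating a channel $\Ncal$ is
\begin{align}
\Delta_\gamma(\Ncal):=\inf_{N,\Vcal,\Dcal}\ \frac12\norm{\Dcal\circ\Ecal_\gamma^{\otimes N}\circ\Vcal-\Ncal}_\diamond ,
\end{align}
where $N$ is any positive integer and $\Vcal,\Dcal$ are arbitrary encoding and decoding channels. We say that $\Ecal_\gamma$ \emph{simulates} $\Ncal$ if $\Delta_\gamma(\Ncal)=0$, and we define simulation by other channels in the same way. Our main result determines exactly what the 50\% erasure channel simulates.

\begin{theorem}[Main result]\label{thm:main}
The qubit erasure channel $\Ecal_{1/2}$ simulates a channel $\Ncal$ if and only if $\Ncal$ is antidegradable. Moreover, for every antidegradable $\Ncal$ and every $\gamma\in(0,\frac12]$,
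\begin{align}\label{eq:main}
\Delta_\gamma(\Ncal)\le 17\,(1-2\gamma)^{1/5}.
\end{align}
\end{theorem}

The closest earlier statement is due to Brand\~ao and Oppenheim~\cite{BO}. They showed that every antidegradable channel can be obtained from a \emph{symmetric side channel}~\cite{SSW} of large enough dimension, and they treated erasure assistance as a separate, possibly weaker, resource. Theorem~\ref{thm:main} supplies the reverse simulation, so the two resources are equivalent. In particular, the single-letter formula of Smith, Smolin and Winter~\cite{SSW} also gives the quantum capacity assisted by qubit erasure channels (Corollary~\ref{cor:capacity}).

The theorem reduces to the following task. The sender holds two quantum systems, and the receiver must obtain at least one of them with probability close to one. Two earlier results suggest that this is impossible. First, suppose each system is protected by an exact erasure code, possibly chosen at random. The correctable sets of each code form an increasing family with no two disjoint members. By Kleitman's theorem~\cite{Kleitman}, the surviving set lies in neither family with probability at least $\frac14$. Second, Chien, Mukherjee and Zhandry~\cite{CMZ} proved that even two identical copies of a state cannot be encoded so that every $t$ of $n>2t$ shares recover one copy exactly. We show that approximate codes escape both obstructions.

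One might expect $\Ecal_{1/k}$ to play the same role for $k$-extendible channels, and more generally $\Ecal_{q/(p+q)}$ for the $(p,q)$-extendible channels of Ref.~\cite{AhmedSmith}. This fails whenever $p>q$.

\begin{theorem}\label{thm:below}
For all integers $p>q\ge1$, there is a $(p,q)$-extendible channel that $\Ecal_{q/(p+q)}$ does not simulate.
\end{theorem}

We prove Theorem~\ref{thm:below} by analyzing the case of equality in the Kneser graph bound behind Eq.~\eqref{eq:CAS}. For Theorem~\ref{thm:main}, we first construct projectors that decide which of the two systems a set of shares receives. Their orthogonality comes from an exact cancellation between two random set families. We then turn these projectors into a code by port-based teleportation~\cite{IH}, extending its use in non-local computation~\cite{BK,Dolev}.

\section{Preliminaries}

\subsection{Extendibility and Kneser graphs}

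A channel $\Ncal:A\to O$ is antidegradable exactly when there is a channel $\Ncal_2:A\to O_1O_2$ whose two marginals both equal $\Ncal$. The following generalization is from Ref.~\cite{AhmedSmith}. We write $B_S=\bigotimes_{i\in S}B_i$, and we call a subset of $[n]=\{1,\dots,n\}$ with $t$ elements a $t$-set.

\begin{definition}
Let $p\ge q\ge1$. A state $\rho_{RO}$ is $(p,q)$-extendible if there is a state on $RB_1\cdots B_{p+q}$ from which, for every $q$-set $S$, some channel $B_S\to O$ produces $\rho_{RO}$. A channel is $(p,q)$-extendible if its Choi state is.
\end{definition}

We use four known facts.
\begin{enumerate}
\item[(F1)] If $\gamma=q/(p+q)\le\frac12$, not necessarily in lowest terms, then every channel $\Dcal\circ\Ecal_\gamma^{\otimes N}\circ\Vcal$ is $(p,q)$-extendible~\cite{AhmedSmith}.
\item[(F2)] Projectors onto maximally entangled states of Schmidt rank $d=\dim R$ satisfy $\norm{\Phi_{RO}\Phi_{RO'}}=1/d$ for distinct systems $O,O'$~\cite[Appendix B]{CAS}.
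\item[(F3)] Let $n\ge2t$. If projectors $M_S$, indexed by $t$-sets, satisfy $\norm{M_SM_T}\le1/d$ for disjoint $S,T$, then their average has norm at most $\frac tn+\frac{n-t}{nd}$. This is the form of the approximate Lov\'asz bound of Ref.~\cite{AhmedSmith} that is used in Ref.~\cite{CAS} to prove Eq.~\eqref{eq:CAS}.
\item[(F4)] Let $n>2t$. The Kneser graph joins disjoint $t$-sets. Its normalized adjacency matrix has eigenvalues $\lambda_j=(-1)^j\binom{n-t-j}{t-j}/\binom{n-t}{t}$ for $0\le j\le t$~\cite{Lovasz}. Thus $\lambda_0=1$, and $\lambda_1=-t/(n-t)$ is strictly the smallest. The $\lambda_0$ eigenspace consists of the constants. Together with the $\lambda_1$ eigenspace it spans the functions $S\mapsto\sum_{i\in S}y_i$.
\end{enumerate}

\subsection{Port-based teleportation}

Suppose a sender holds a system $H$ and the halves $\bar H_1,\dots,\bar H_k$ of $k$ maximally entangled pairs $\bar H_jH_j$. Each pair is invariant under $\bar u\otimes u$ for unitaries $u$ on $H$. She measures a POVM $\{E_j\}_{j=1}^k$ on her systems, and on outcome $j$ the port $H_j$ is taken as the output. For the pretty good measurement, the resulting channel $\Pcal_k$ has entanglement fidelity at least $1-(\dim H)^2/k$~\cite{IH,BK}. Hence $\norm{\Pcal_k-\id}_\diamond\to0$ as $k\to\infty$.

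This POVM lies in the unital algebra generated by the projectors $\Phi_{H\bar H_j}$. Therefore each $E_j$ commutes with $u\otimes\bar u^{\otimes k}$.

\subsection{Dimension of the carriers}

The size of the erased systems does not matter. This follows from a single-excitation code similar to that of Ref.~\cite{CAS}.

\begin{lemma}\label{lem:dimension}
For all $\gamma$ and $d$, the channel $\Ecal_\gamma$ simulates $\Ecal_{\gamma,d}$.
\end{lemma}

\begin{proof}
Use $d$ blocks of $m$ qubits. Encode $\ket a$ as one excitation spread uniformly over block $a$, with all other qubits in $\ket0$. Let $s$ be the smallest number of survivors in any block. The receiver keeps exactly $s$ survivors from each block. Across the cut between the kept qubits and the rest, the codeword is
\begin{align}
\sqrt{s/m}\,\ket{W_a}\ket{0\cdots0}+\sqrt{1-s/m}\,\ket{0\cdots0}\ket{W_a'},
\end{align}
where $\{\ket{W_a}\}$ and $\{\ket{W'_a}\}$ are orthonormal families of single-excitation states. After relabelling, the receiver has the output of $\Ecal_{s/m,d}$. Averaging gives an erasure channel with transmission probability $\E[s]/m$, which tends to $\gamma$ as $m\to\infty$.
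\end{proof}

\section{Main results}

\subsection{Limits on simulation}\label{sct:limits}

The necessity in Theorem~\ref{thm:main} is standard. Give each encoded qubit to one of two receivers at random, and let both decode. This shows that $\Dcal\circ\Ecal_{1/2}^{\otimes N}\circ\Vcal$ is antidegradable. The antidegradable channels of given dimensions form a compact set, so every simulated channel is antidegradable too.

Below $\frac12$ there is a further obstruction. Roughly, two systems that are each sent with the optimal probability $\gamma$ cannot have anticorrelated arrivals.

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Put $k=p+q$, $\gamma=q/k$, $n=2k$ and $t=2q$, so that $n\ge2t+2$. Since $t/(n-1)<q/(k-1)$, we can fix $d\ge2$ with
\begin{align}\label{eq:choiced}
\frac{t}{n-1}+\frac1d<\frac{q}{k-1}.
\end{align}
Let $\Rcal$ take $k$ systems of dimension $d$, transmit a uniformly random $q$ of them, and erase the rest. Handing the labelled inputs to $k$ parties in random order shows that $\Rcal$ is $(p,q)$-extendible. Denote its outputs by $O_1,\dots,O_k$ and the references in its Choi state by $R_1,\dots,R_k$.

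Suppose that $\Ecal_\gamma$ simulates $\Rcal$. By (F1), the Choi state of $\Rcal$ is the limit of a sequence of $(2p,2q)$-extendible states. For each of these, purify the extension and dilate each recovery channel to a unitary with its own ancilla. Call the global vector $\psi$. Below, $\approx$ means that the difference tends to zero along the sequence, with $n,t,d$ fixed.

For a $t$-set $S$, we pull back three projectors through its recovery unitary. Let $P_S$ test that $O_1$ is not erased, and let $M_S^a$ test for $\Phi_{R_aO_a}$, where $a=1,2$. If $T=S$ or $T\cap S=\emptyset$, then $P_T$ commutes with $P_S$ and $M_S^a$. Convergence of the Choi states gives
\begin{align}\label{eq:target}
\bra\psi P_S\ket\psi\approx\gamma,\qquad M_S^1\psi\approx P_S\psi,\qquad \bra\psi(I-P_S)M_S^2\ket\psi\approx(1-\gamma)\frac{q}{k-1}.
\end{align}
For disjoint $S,T$, the vector $\xi=P_SP_T\psi$ therefore satisfies $M_S^1\xi\approx\xi\approx M_T^1\xi$. By (F2), this forces
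\begin{align}\label{eq:exclusive}
P_SP_T\psi\approx0.
\end{align}

Expand the function $S\mapsto v_S:=P_S\psi$ in the eigenspaces of (F4). Let $a_j$ be the mean squared norm of its $j$th component. Then $\sum_ja_j\approx\gamma$, and Eq.~\eqref{eq:exclusive} gives $\sum_j\lambda_ja_j\approx0$. Hence
\begin{align}
(1-\lambda_1)a_0+\sum_{j\ge2}(\lambda_j-\lambda_1)a_j\approx-\lambda_1\gamma=(1-\lambda_1)\gamma^2 .
\end{align}
The constant component has overlap $\approx\gamma$ with $\psi$. It must therefore be $\approx\gamma\psi$, and $a_j\approx0$ for $j\ge2$. So there are bounded vectors $y_i$ with
\begin{align}\label{eq:linear}
v_S\approx\sum_{i\in S}y_i,\qquad \psi\approx\sum_{i=1}^ny_i .
\end{align}
In particular, for any $(t+1)$-set $U$ containing $j$,
\begin{align}\label{eq:invert}
y_j\approx\frac1t\sum_{T\subset U,\ |T|=t}v_T-v_{U\setminus\{j\}} .
\end{align}
Applying this inside the complement of a $t$-set $T$, and using Eq.~\eqref{eq:exclusive}, shows that $P_Ty_i\approx0$ whenever $i\notin T$.

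Now take distinct $i,j\notin S$, and let $Z$ be $I$ or $M_S^2$. Since $n\ge2t+2$, we may choose $U$ in Eq.~\eqref{eq:invert} disjoint from $S\cup\{i\}$. For each $t$-set $T\subset U$, we have $\langle y_i,Zv_T\rangle=\langle P_Ty_i,Z\psi\rangle\approx0$. Thus $\langle y_i,Zy_j\rangle\approx0$. With Eq.~\eqref{eq:linear}, this gives $\sum_j\norm{y_j}^2\approx1$ and
\begin{align}
\bra\psi(I-P_S)M_S^2\ket\psi=\langle\psi-v_S,M_S^2(\psi-v_S)\rangle\approx\sum_{j\notin S}\langle y_j,M_S^2y_j\rangle .
\end{align}
Average over $S$. Each $j$ is avoided with probability $1-\gamma$, and (F3) applies to the $t$-subsets of $[n]\setminus\{j\}$. In the limit the average is therefore at most $(1-\gamma)\big(\frac t{n-1}+\frac1d\big)$. This contradicts Eqs.~\eqref{eq:choiced} and~\eqref{eq:target}.
\end{proof}

The proof also shows that a $(p,q)$-extendible channel need not be a limit of $(2p,2q)$-extendible channels when $p>q$. Fractional extendibility thus depends on more than the ratio $p/q$.

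\subsection{Two anticorrelated recovery events}\label{sct:projectors}

We turn to achievability. The central step is to construct projectors $P_S$ and $Q_S$, which will decide whether the shares in $S$ receive the first system or the second.

\begin{theorem}\label{thm:projectors}
Let $\ell\ge2$, $n$ and $t$ be positive integers with $0<1-2t/n\le\ell^{-5}$. There are a finite-dimensional Hilbert space $K$, a unit vector $\Omega\in K$, and projectors $P_S,Q_S$ on $K$, indexed by the $t$-sets $S\subset[n]$, such that
\begin{enumerate}
\item[(a)] $P_SQ_S=0$ for every $S$;
\item[(b)] $P_SP_T=0$, $Q_SQ_T=0$ and $[P_T,Q_S]=0$ whenever $S\cap T=\emptyset$;
\item[(c)] $\bra\Omega(P_S+Q_S)\ket\Omega\ge1-16/\ell$ for every $S$.
\end{enumerate}
\end{theorem}

A natural attempt is to draw a point $i\in[n]$, let $P_S$ be the event $i\in S$, and let $Q_S$ be its complement. This violates (b), because two disjoint sets occasionally both miss $i$. We cancel that overlap against a second experiment, in which $i$ is replaced by a majority vote among $2\ell+1$ points. Given that one set narrowly loses the vote, a disjoint set has $\ell+1$ ways to lose narrowly as well. A small amplitude on the second experiment is therefore enough.

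To obtain the commutation in (b), the cancellation must persist after conditioning on the events $P_U$ for all sets $U$ disjoint from $S$ or from $T$. We arrange this by adding random clauses which a given set almost always satisfies, but which make the two experiments look the same to these sets. Random monotone formulas with many pivotal coordinates go back to Talagrand~\cite{Talagrand}.

Set
\begin{align}\label{eq:parameters}
x=\frac tn,\qquad r=\frac{1-x}{x},\qquad w=\ell^4,\qquad \alpha=wx^{w-1}(1-x),\qquad M=\ell+\lceil\ell^3/\alpha\rceil .
\end{align}
All lists below have independent, uniformly random entries in $[n]$, and entries are counted with multiplicity. A set \emph{meets} a list if it contains at least one entry. A \emph{clause} is a list of length $w$. It is \emph{$S$-critical} if exactly one entry lies outside the $t$-set $S$, which happens with probability $\alpha$. Note that $M\ge2\ell$. We write $(y)_k=y(y-1)\cdots(y-k+1)$.

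\emph{First experiment.} Draw a point $i$ and $M$ clauses. Let $\Fcal$ be the family of $t$-sets that contain $i$ and meet every clause. Let $c_S$ be the number of $S$-critical clauses, and define
\begin{align}
g_S:=\ind[i\notin S]\ \ind[S\text{ meets every clause}]\ (c_S)_\ell .
\end{align}

\emph{Second experiment.} Draw a list $L$ of length $2\ell+1$ and $M-2\ell$ clauses. Also draw two groups $Z^+$ and $Z^-$, each consisting of $\ell$ lists of length $w-1$. Let $\Fcal$ be the family of $t$-sets that
\begin{itemize}
\item contain at least $\ell+1$ entries of $L$,
\item meet every list in $Z^+$ or meet every list in $Z^-$, and
\item meet every clause.
\end{itemize}
Let $h_S$ be the indicator that $S$ contains exactly $\ell$ entries of $L$, contains all entries of one group and no entry of the other, and meets every clause.

In both experiments, any two members of $\Fcal$ intersect. Also, $g_S$ and $h_S$ vanish whenever $S\in\Fcal$. Denote the two expectations by $\E_1$ and $\E_2$. For disjoint $t$-sets $S,T$, define the restricted family
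\begin{align}
\Fcal_{S,T}:=\{U\in\Fcal:\ U\cap S=\emptyset\ \text{ or }\ U\cap T=\emptyset\}.
\end{align}

\begin{proposition}\label{prop:match}
For all disjoint $t$-sets $S,T$ and every function $\phi$,
\begin{align}
\E_1\big[g_Sg_T\,\phi(\Fcal_{S,T})\big]=\kappa\,\E_2\big[h_Sh_T\,\phi(\Fcal_{S,T})\big],\qquad \kappa:=\frac{(M)_{2\ell}\,w^{2\ell}\,(\ell!)^2}{2\,(2\ell+1)!}.
\end{align}
\end{proposition}

\begin{proof}
We compare both sides with one distribution $\nu$. Draw, independently and uniformly,
\begin{align}
i\in[n]\setminus(S\cup T),\qquad a_j\in S,\quad X_j\in S^{w-1},\qquad b_j\in T,\quad Y_j\in T^{w-1}\qquad(1\le j\le\ell).
\end{align}
Also draw $M-2\ell$ clauses, each conditioned on being met by both $S$ and $T$. Let $\beta$ be the probability of this condition for one clause. Let $\nu$ be the law of the family of $t$-sets $U$ that meet these clauses and satisfy one of the following:
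\begin{align}
&U\cap S=\emptyset,\qquad i,b_1,\dots,b_\ell\in U,\qquad U\text{ meets each of }Y_1,\dots,Y_\ell;\label{eq:viewS}\\
&U\cap T=\emptyset,\qquad i,a_1,\dots,a_\ell\in U,\qquad U\text{ meets each of }X_1,\dots,X_\ell.\label{eq:viewT}
\end{align}

In the first experiment, $(c_S)_\ell(c_T)_\ell$ counts ordered choices of $\ell$ clauses that are $S$-critical and $\ell$ that are $T$-critical. Since $w\ge3$, no clause is both. By symmetry, we may fix the choice to be the first $2\ell$ clauses and multiply by $(M)_{2\ell}$.

The indicators in $g_Sg_T$ require that $i\notin S\cup T$ and that both sets meet every clause. The $j$th chosen $S$-critical clause thus consists of one entry $b_j\in T$ and a list $X_j$ of $w-1$ entries in $S$. This event has probability $wx^w$. Likewise, the $j$th chosen $T$-critical clause consists of some $a_j\in S$ and $Y_j\in T^{w-1}$.

A set disjoint from $S$ meets the former clause exactly when it contains $b_j$. It meets the latter exactly when it meets $Y_j$. This gives Eq.~\eqref{eq:viewS}, and Eq.~\eqref{eq:viewT} follows in the same way. The conditional law of $\Fcal_{S,T}$ is therefore $\nu$, and
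\begin{align}\label{eq:first}
\E_1\big[g_Sg_T\,\phi(\Fcal_{S,T})\big]=(M)_{2\ell}\,(1-2x)\,(wx^w)^{2\ell}\,\beta^{M-2\ell}\ \E_\nu[\phi].
\end{align}

In the second experiment, $h_Sh_T=1$ exactly when three conditions hold. The list $L$ has $\ell$ entries in $S$, $\ell$ entries in $T$, and one entry in neither. One group lies in $S$ and the other lies in $T$. Both sets meet every clause. Name the three kinds of entries of $L$ as $a_j$, $b_j$ and $i$. Name the lists in $S$ as $X_j$ and the lists in $T$ as $Y_j$.

A set disjoint from $S$ contains a majority of $L$ exactly when it contains $i,b_1,\dots,b_\ell$. It meets no $X_j$, so the condition on the groups says that it meets every $Y_j$. This is again Eq.~\eqref{eq:viewS}, and Eq.~\eqref{eq:viewT} follows by symmetry. The conditional law is again $\nu$, and
\begin{align}\label{eq:second}
\E_2\big[h_Sh_T\,\phi(\Fcal_{S,T})\big]=\frac{(2\ell+1)!}{(\ell!)^2}\,x^{2\ell}(1-2x)\cdot2x^{2\ell(w-1)}\cdot\beta^{M-2\ell}\ \E_\nu[\phi].
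\end{align}
Comparing Eqs.~\eqref{eq:first} and~\eqref{eq:second} gives the result.
\end{proof}

We also need three estimates, which are derived in Appendix~\ref{app:estimates}.

\begin{proposition}\label{prop:estimates}
Let $\mu:=\E_1[(c_S)_\ell]=(M)_\ell\,\alpha^\ell$. For every $t$-set $S$,
\begin{align}
\E_1\,\ind[S\text{ misses some clause}]\le\frac6\ell,\qquad
\E_1\Big[\Big(1-\frac{(c_S)_\ell}{\mu}\Big)^2\Big]\le\frac2\ell,\qquad
\frac{\kappa r}{\mu^2}\,\E_2[h_S^2]\le\frac8\ell .
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:projectors}]
Let $K_1$ and $K_2$ be the $L^2$ spaces of the two finite experiments. Set
\begin{align}
K:=K_1\oplus(K_2\otimes\C^n),\qquad\Omega:=1\oplus0,
\end{align}
where $1$ is the constant function. Let $P_S$ be multiplication by $\ind[S\in\Fcal]$ on both summands. These projectors all commute. Since members of $\Fcal$ intersect, $P_SP_T=0$ for disjoint $S,T$.

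Let $\chi_S\in\C^n$ have coordinates $(\ind[j\in S]-x)/\sqrt{nx(1-x)}$. This is a unit vector, and $\langle\chi_S,\chi_T\rangle=-1/r$ for disjoint $S,T$. Define
\begin{align}
v_S:=\frac1\mu\Big(g_S\ \oplus\ \sqrt{\kappa r}\ h_S\otimes\chi_S\Big).
\end{align}
Let $\Bcal_S$ be the unital algebra generated by $\{P_U:U\cap S=\emptyset\}$. Let $Q_S$ be the projector onto the subspace $\Bcal_Sv_S$.

Since $P_Sv_S=0$ and $P_S$ commutes with $\Bcal_S$, property (a) holds. Now let $T$ be disjoint from $S$. The subspace $\Bcal_Sv_S$ is invariant under the self-adjoint operator $P_T$, so $[P_T,Q_S]=0$. For $G\in\Bcal_S$ and $G'\in\Bcal_T$, the operator $G^\adj G'$ is multiplication by one and the same function $\phi(\Fcal_{S,T})$ on both summands. Proposition~\ref{prop:match} then gives
\begin{align}
\mu^2\langle Gv_S,G'v_T\rangle=\E_1\big[g_Sg_T\,\phi(\Fcal_{S,T})\big]-\kappa\,\E_2\big[h_Sh_T\,\phi(\Fcal_{S,T})\big]=0 .
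\end{align}
Hence $Q_SQ_T=0$, which completes (b).

Finally, $P_S\Omega+v_S$ lies in the range of the projector $P_S+Q_S$. Therefore
\begin{align}
1-\bra\Omega(P_S+Q_S)\ket\Omega\le\norm{\Omega-P_S\Omega-v_S}^2 .
\end{align}
In $K_1$, the vector on the right equals $1$ where $S$ misses some clause, and equals $\ind[i\notin S]\,(1-(c_S)_\ell/\mu)$ elsewhere. Its other component has squared norm $\kappa r\,\E_2[h_S^2]/\mu^2$. By Proposition~\ref{prop:estimates}, the total is at most $16/\ell$.
\end{proof}

For overlapping sets, $Q_S$ need not commute with $P_T$ or $Q_T$. The recovery events therefore need not come from a random pair of set families, which is how the construction avoids Kleitman's bound.

\subsection{Code achieving the simulation}

The space $K$ is not yet divided into shares. The next lemma shows that commutation for disjoint sets is enough to make such a division. Its proof is in Appendix~\ref{app:shares}. We abbreviate unital completely positive to UCP, write $\mathsf L(H)$ for the operators on $H$, and recall that $\norm{\Mcal}_\diamond=\norm{\Mcal^\adj}_{\rm cb}$.

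\begin{lemma}\label{lem:shares}
For each nonempty $S\subseteq[n]$, let $\Acal_S\subseteq\mathsf L(H)$ be a unital $*$-algebra. Suppose that $\Acal_S$ and $\Acal_T$ commute whenever $S\cap T=\emptyset$. Then for every $\epsilon>0$ there are finite-dimensional systems $B_1,\dots,B_n$, a channel $\Vcal:H\to B_1\cdots B_n$, and UCP maps $\Theta_S:\Acal_S\to\mathsf L(B_S)$ such that
\begin{align}
\norm{\Vcal^\adj\circ\Theta_S-\id_{\Acal_S}}_{\rm cb}\le\epsilon\qquad\text{for every }S .
\end{align}
Here operators on $B_S$ are extended by the identity on the other shares.
\end{lemma}

\begin{proposition}\label{prop:threshold}
Let $\Ncal:A\to O$ be antidegradable, let $\ell,n,t$ be as in Theorem~\ref{thm:projectors}, and let $\epsilon>0$. There is an encoding of $A$ into $n$ shares such that every $t$ shares can be decoded to give a channel $\Ncal_S$ with
\begin{align}
\frac12\norm{\Ncal_S-\Ncal}_\diamond\le\frac{16}{\ell}+\epsilon .
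\end{align}
\end{proposition}

\begin{proof}
On $H=K\otimes O_1\otimes O_2$, define for each $t$-set $S$ a map $\Gamma_S:\mathsf L(O)\to\mathsf L(H)$ by
\begin{align}
\Gamma_S(X):=P_S\otimes X\otimes I+Q_S\otimes I\otimes X+\frac{\tr X}{\dim O}\,(I-P_S-Q_S)\otimes I\otimes I .
\end{align}
It is UCP by property (a). For disjoint $S,T$, property (b) says that $P_S,Q_S$ commute with $P_T,Q_T$. Hence
\begin{align}
[\Gamma_S(X),\Gamma_T(Y)]=P_SP_T\otimes[X,Y]\otimes I+Q_SQ_T\otimes I\otimes[X,Y]=0 .
\end{align}
Apply Lemma~\ref{lem:shares}, with $\Acal_S$ generated by the range of $\Gamma_S$ when $|S|=t$, and $\Acal_S=\C I$ otherwise.

Encode $\rho$ as $\Vcal\big(\ket\Omega\bra\Omega\otimes\Ncal_2(\rho)\big)$, and decode the shares in $S$ with the channel $(\Theta_S\circ\Gamma_S)^\adj$. Both marginals of $\Ncal_2$ equal $\Ncal$. The resulting channel is therefore within $\epsilon$, in diamond norm, of
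\begin{align}
\rho\mapsto(1-f_S)\,\Ncal(\rho)+f_S\tr(\rho)\frac{I}{\dim O},\qquad f_S:=1-\bra\Omega(P_S+Q_S)\ket\Omega .
\end{align}
Property (c) gives $f_S\le16/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity was shown in Section~\ref{sct:limits}. Let $\Ncal$ be antidegradable, and let $\ell\ge2$ be an integer with $1-2\gamma<\ell^{-5}$. Put $x=(1-\ell^{-5})/2$, so that $x<\gamma$. Take $n$ to be a multiple of $2\ell^5$, and let $t=xn$.

Encode as in Proposition~\ref{prop:threshold}. Send each share through its own copy of $\Ecal_{\gamma,d}$, with $d$ large enough to hold any share. If at least $t$ shares survive, the receiver decodes the first $t$ of them. Otherwise he outputs a fixed state. By Hoeffding's inequality~\cite{Hoeffding}, the latter event has probability at most $e^{-2n(\gamma-x)^2}$.

Lemma~\ref{lem:dimension} replaces these $n$ channels by qubit erasure channels, at a further total error of at most $\epsilon$. Thus
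\begin{align}
\Delta_\gamma(\Ncal)\le\frac{16}{\ell}+2\epsilon+e^{-2n(\gamma-x)^2}.
\end{align}
Since $\epsilon$ can be arbitrarily small and $n$ arbitrarily large, $\Delta_\gamma(\Ncal)\le16/\ell$.

For $\gamma=\frac12$, every $\ell$ is allowed, so $\Delta_{1/2}(\Ncal)=0$. For $\gamma<\frac12$, let $y=(1-2\gamma)^{-1/5}$. If $y\le17$, Eq.~\eqref{eq:main} is trivial. Otherwise $\ell=\lceil y\rceil-1$ is allowed and satisfies $\ell\ge16y/17$, which gives Eq.~\eqref{eq:main}.
\end{proof}

\subsection{Consequences}

By Theorem~\ref{thm:main}, any continuous figure of merit of the logical channel has the same supremum over codes for $\Ecal_{1/2}$ as over antidegradable channels. For a linear figure of merit, such as the average fidelity of a source of pure states, this supremum is a semidefinite program. Equation~\eqref{eq:CAS} at $\gamma=\frac12$ is one instance. Another shows that a single spare copy of a state makes reliable transmission possible.

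\begin{corollary}[Two copies suffice]\label{cor:copies}
Let $d\ge2$ and $\gamma\in(0,\frac12]$. There is a sequence of codes for $\Ecal_\gamma$ whose output on $\rho\otimes\rho$ converges to $\rho$, uniformly over states $\rho$ on $\C^d$, if and only if $\gamma=\frac12$.
\end{corollary}

\begin{proof}
The channel that outputs one of its two inputs at random is antidegradable, so Theorem~\ref{thm:main} gives the codes at $\gamma=\frac12$.

Conversely, the operators $\rho\otimes\rho$ with $\rho$ pure span all operators on the symmetric subspace. Such codes therefore converge to the partial trace on that subspace. Precede them by the optimal $1\to2$ cloner~\cite{Werner}, whose output lies in the symmetric subspace and whose marginal has entanglement fidelity $\frac12+\frac1{2d}$. Equation~\eqref{eq:CAS} then forces $\gamma=\frac12$.
\end{proof}

Next, let $Q$ denote the quantum capacity and $Q^{(1)}\le Q$ the maximal single-use coherent information~\cite{Devetak}. A symmetric channel is one whose dilation maps into the symmetric subspace of output and environment. Smith, Smolin and Winter~\cite{SSW} showed that the capacity with free symmetric channels is
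\begin{align}\label{eq:Qss}
Q_{ss}(\Ncal)=\sup_{\mathcal S\text{ symmetric}}Q^{(1)}(\Ncal\otimes\mathcal S)=\sup_{\rho_{RAF}}\frac12\big[I(R;O|F)-I(R;E|F)\big],
\end{align}
where $A$ is sent through a dilation of $\Ncal$ with output $O$ and environment $E$.

\begin{corollary}[Erasure-assisted capacity]\label{cor:capacity}
For any channel $\Ncal$, let $Q_\gamma(\Ncal):=\sup_NQ(\Ncal\otimes\Ecal_\gamma^{\otimes N})$. Then
\begin{align}
Q_{1/2}(\Ncal)=\lim_{\gamma\uparrow1/2}Q_\gamma(\Ncal)=Q_{ss}(\Ncal).
\end{align}
In particular, if $Q(\Ncal\otimes\Ccal)>0$ for some antidegradable $\Ccal$, then $Q(\Ncal\otimes\Ecal_\gamma)>0$ for some $\gamma<\frac12$.
\end{corollary}

\begin{proof}
The channel $\Ecal_{1/2}^{\otimes N}$ is symmetric, so $Q_\gamma\le Q_{1/2}\le Q_{ss}$ for $\gamma\le\frac12$. Choose a symmetric $\mathcal S$ with $Q^{(1)}(\Ncal\otimes\mathcal S)>Q_{ss}(\Ncal)-\epsilon$. At fixed dimensions $Q^{(1)}$ is continuous, so this inequality persists in a neighbourhood of $\mathcal S$. By Eq.~\eqref{eq:main}, the neighbourhood contains a channel $\Dcal\circ\Ecal_\gamma^{\otimes N}\circ\Vcal$ for every $\gamma\le\frac12$ close enough to $\frac12$. For these $\gamma$, we get $Q_\gamma(\Ncal)>Q_{ss}(\Ncal)-\epsilon$.

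For the last claim, $\Ccal$ can be obtained from a symmetric channel~\cite[Theorem 1]{BO}, so $Q_{ss}(\Ncal)>0$. Hence $Q(\Ncal\otimes\Ecal_\gamma^{\otimes N})>0$ for some $N$ and some $\gamma<\frac12$. Finally, $Q(\Ncal\otimes\Ecal_\gamma)\ge Q(\Ncal\otimes\Ecal_\gamma^{\otimes N})/N$.
\end{proof}

The optimal fidelity studied in Ref.~\cite{CAS} also identifies all other channels that are universal in this sense. Let $F^\star(\Ccal,d)$ be the supremum of the entanglement fidelity for logical dimension $d$, over codes with any number of uses of $\Ccal$.

\begin{corollary}\label{cor:criterion}
An antidegradable channel $\Ccal$ simulates every antidegradable channel if and only if $\lim_{d\to\infty}F^\star(\Ccal,d)=\frac12$.
\end{corollary}

\begin{proof}
Antidegradability gives $F^\star(\Ccal,d)\le\frac12+\frac1{2d}$, by (F2) and (F3) with $n=2$ and $t=1$. If $\Ccal$ simulates every $\Ecal_{1/2,d}$, then $F^\star(\Ccal,d)\ge\frac12$, so the limit is $\frac12$.

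Conversely, suppose the limit is $\frac12$. Then $\Ccal$ is not constant, so it carries classical messages with arbitrarily small error. The parties can therefore share a random element of a finite weighted unitary $2$-design and twirl their code. They obtain channels $\rho\mapsto s_d\rho+(1-s_d)\tr(\rho)I/d$ with $s_d\to\frac12$. Restrict the input to a qubit subspace, and declare an erasure when the output lies outside it. The result converges to $\Ecal_{1/2}$ as $d\to\infty$. Simulation is transitive, so Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Discussion}

When its uses are free, the 50\% qubit erasure channel is limited only by no-cloning: it simulates exactly the antidegradable channels. One fixed channel can therefore replace the whole family of symmetric side channels. The same holds for the amplitude damping channel with damping probability $\frac12$, since two uses of it give $\Ecal_{1/2}$ under the dual-rail encoding.

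Our construction is far from efficient, because the shares in Lemma~\ref{lem:shares} grow very rapidly with $n$. We also do not know the best exponent in Eq.~\eqref{eq:main}. Applying Eq.~\eqref{eq:CAS} to the targets $\Ecal_{1/2,d}$ shows only that the supremum of $\Delta_\gamma$ over antidegradable channels is at least $\frac12-\gamma$. For $\gamma<\frac12$, Theorem~\ref{thm:below} rules out the direct analogue of our characterization, and we have not determined which channels can be simulated there. A concrete open case is whether some fixed number of copies, independent of the error, allows reliable transmission at a fixed $\gamma<\frac12$.

\appendix

\section{Estimates for the two experiments}\label{app:estimates}

This appendix proves Proposition~\ref{prop:estimates}. Since $\ell\ge2$ and $1-2x\le\ell^{-5}$, we have $x\ge31/64$. Also $r=1+(1-2x)/x$ and $\ell w=\ell^5$. Therefore
\begin{align}\label{eq:rbound}
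r^{\ell w}\le e^{64/31}<8,\qquad r^w<3 .
\end{align}
The choice of $M$ in Eq.~\eqref{eq:parameters} gives $(M-\ell)\alpha\ge\ell^3$ and $M\alpha\le\ell^3+\ell+1\le2\ell^3$.

For the first estimate, $S$ misses a given clause with probability $(1-x)^w=\alpha r^{w-1}/w$. The union bound gives
\begin{align}
\E_1\,\ind[S\text{ misses some clause}]\le\frac{M\alpha\,r^{w}}{w}\le\frac6\ell .
\end{align}

For the second, $c_S$ is binomial, so $\E_1[(c_S)_j]=(M)_j\alpha^j$. Sorting pairs of ordered $\ell$-tuples by the number $k$ of common elements gives
\begin{align}
\E_1\big[(c_S)_\ell^{\,2}\big]=\sum_{k=0}^{\ell}\binom\ell k^2k!\,(M)_{2\ell-k}\,\alpha^{2\ell-k}.
\end{align}
We have $\binom\ell k^2k!\le\ell^{2k}/k!$ and $(M)_{2\ell-k}\le(M)_\ell(M)_{\ell-k}\le(M)_\ell^{\,2}/(M-\ell)^k$. Hence
\begin{align}
\frac{\E_1[(c_S)_\ell^{\,2}]}{\mu^2}\le\exp\Big(\frac{\ell^2}{(M-\ell)\alpha}\Big)\le e^{1/\ell}\le1+\frac2\ell .
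\end{align}
Since $(c_S)_\ell/\mu$ has mean one, its variance is at most $2/\ell$.

For the third, drop the condition on the clauses from $h_S$. This gives
\begin{align}
\E_2[h_S^2]\le\binom{2\ell+1}{\ell}x^\ell(1-x)^{\ell+1}\cdot2\big(x(1-x)\big)^{\ell(w-1)}\le2\binom{2\ell+1}{\ell}x^{2\ell w}r^{\ell w}.
\end{align}
Using $\alpha=wx^wr$ and $(M)_{2\ell}\le(M)_\ell^{\,2}$, we conclude that
\begin{align}
\frac{\kappa r}{\mu^2}\,\E_2[h_S^2]\le\frac{(M)_{2\ell}}{(M)_\ell^{\,2}}\cdot\frac{r^{\ell w+1-2\ell}}{\ell+1}\le\frac8\ell .
\end{align}

\section{From commuting algebras to shares}\label{app:shares}

For two disjoint sets, Lemma~\ref{lem:shares} is the usual tensor splitting of commuting matrix algebras. When each algebra is either $\mathsf L(H)$ or trivial, it follows from quantum secret sharing~\cite{Gottesman}. In general, we split off one share at a time and let its holder choose a destination by port-based teleportation.

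\begin{proof}[Proof of Lemma~\ref{lem:shares}]
We use induction on $n$, for all $H$ at once. For $n=1$, take $B_1=H$. Let $n\ge2$. Below, $T$ and $U$ denote nonempty subsets of $[n-1]$.

\emph{An enlarged space.} Choose $k$ with $\norm{\Pcal_k-\id}_\diamond\le\epsilon/2$. For every $U$ and every $j\in[k]$, add a maximally entangled pair $\bar H_{U,j}H_{U,j}$. This defines an isometry
\begin{align}
J:H\to\tilde H:=W\otimes\bigotimes_{U,j}H_{U,j},\qquad W:=H\otimes\bigotimes_{U,j}\bar H_{U,j}.
\end{align}
For a unitary $u$ on $H$, let $\pi(u)=u\otimes\bar u\otimes\cdots\otimes\bar u$ act on $W$. Let $\tilde\Acal_T\subseteq\mathsf L(\tilde H)$ be the algebra generated by
\begin{itemize}
\item the operators $\pi(u)$, for unitaries $u\in\Acal_T$;
\item a copy of $\Acal_T$ on every port $H_{U,j}$;
\item a copy of $\Acal_{T\cup\{n\}}$ on each of the ports $H_{T,1},\dots,H_{T,k}$.
\end{itemize}
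For disjoint $T,T'$, the algebras $\tilde\Acal_T$ and $\tilde\Acal_{T'}$ commute. On $W$, this holds because $\pi$ is a representation. On a given port, at most one of $T,T'$ is enlarged by $n$, so the index sets remain disjoint.

The induction hypothesis, with error $\epsilon/2$, now provides a channel $\tilde\Vcal:\tilde H\to B_1\cdots B_{n-1}$ and UCP maps $\tilde\Theta_T$. We also set $\tilde\Acal_\emptyset=\C I$ and let $\tilde\Theta_\emptyset$ be the trivial map.

\emph{The last share.} Let $\Mcal$ be the algebra generated by all the $\tilde\Acal_T$, and let $\Mcal'$ be its commutant. Write $\mathsf E$ and $\mathsf E'$ for the trace-preserving conditional expectations onto these algebras. Take $B_n\cong\tilde H$, and define
\begin{align}
\Sigma:\mathsf L(\tilde H)\otimes\mathsf L(B_n)\to\mathsf L(H),\qquad\Sigma(X\otimes Y):=J^\adj\,\mathsf E(X)\,\mathsf E'(Y)\,J .
\end{align}
Multiplication $\Mcal\otimes\Mcal'\to\mathsf L(\tilde H)$ is a unital $*$-homomorphism, so $\Sigma$ is UCP. For $X\in\Mcal$ and $Y\in\Mcal'$, it satisfies $\Sigma(X\otimes Y)=J^\adj XYJ$.

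For each nonempty $S\subseteq[n]$, we construct a UCP map $\Lambda_S:\Acal_S\to\tilde\Acal_{S\setminus\{n\}}\otimes\mathsf L(B_n)$ such that
\begin{align}\label{eq:step}
\norm{\Sigma\circ\Lambda_S-\id_{\Acal_S}}_{\rm cb}\le\epsilon/2,
\end{align}
and whose values act trivially on $B_n$ when $n\notin S$. There are three cases.

\emph{Case $S=\{n\}$.} The algebra $\Acal_{\{n\}}$, acting on the original factor $H$, commutes with every generator of $\Mcal$. So $\Lambda_S(X):=I\otimes X$ gives $\Sigma(\Lambda_S(X))=X$.

\emph{Case $S=T$.} For a unitary $u\in\Acal_T$, the operator $\tilde\pi(u):=\pi(u)\otimes u\otimes\cdots\otimes u$ belongs to $\tilde\Acal_T$. Invariance of the entangled pairs gives $\tilde\pi(u)J=Ju$. The span $\Ccal_T$ of these operators is thus a unital $*$-algebra, and $Y\mapsto J^\adj YJ$ is a $*$-homomorphism from $\Ccal_T$ onto $\Acal_T$. In finite dimensions, this identifies $\Ccal_T$ with $\Acal_T\oplus\mathcal I$, where $\mathcal I$ is the kernel. The map $X\mapsto X\oplus\frac{\tr X}{\dim H}1_{\mathcal I}$ is a UCP right inverse. Tensoring its values with $I_{B_n}$ defines $\Lambda_S$, and again there is no error.

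\emph{Case $S=T\cup\{n\}$.} Let $\{E_j\}$ be the teleportation POVM on $H\bar H_{T,1}\cdots\bar H_{T,k}$. Each $E_j$ commutes with every $\pi(u)$ and acts on no port, so $E_j\in\Mcal'$. For $X\in\Acal_S$, let $X^{(j)}\in\tilde\Acal_T$ be its copy on $H_{T,j}$, and put
\begin{align}
\Lambda_S(X):=\sum_{j=1}^kX^{(j)}\otimes E_j .
\end{align}
This map is UCP, and $\Sigma(\Lambda_S(X))=\sum_jJ^\adj X^{(j)}E_jJ=\Pcal_k^\adj(X)$. Equation~\eqref{eq:step} follows from the choice of $k$.

Finally, define
\begin{align}
\Vcal^\adj:=\Sigma\circ(\tilde\Vcal^\adj\otimes\id_{B_n}),\qquad\Theta_S:=(\tilde\Theta_{S\setminus\{n\}}\otimes\id_{B_n})\circ\Lambda_S .
\end{align}
Both maps are UCP, and $\Theta_S$ takes values in $\mathsf L(B_S)$. The induction hypothesis gives $\norm{\Vcal^\adj\circ\Theta_S-\Sigma\circ\Lambda_S}_{\rm cb}\le\epsilon/2$. Adding Eq.~\eqref{eq:step} completes the induction.
\end{proof}

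\begin{thebibliography}{99}

\bibitem{SmithYard} G. Smith and J. Yard, Quantum communication with zero-capacity channels, Science \textbf{321}, 1812 (2008).

\bibitem{Hastings} M. B. Hastings, Notes on some questions in mathematical physics and quantum information, arXiv:1404.4327 (2014).

\bibitem{AhmedSmith} R. G. Ahmed and G. Smith, Distributed monogamy of entanglement limits quantum channel simulation, arXiv:2607.08591 (2026).

\bibitem{Alhejji} M. A. Alhejji, N. Lordi, O. Baraskar, A. Shlosberg, and E. Knill, Constraints on recovering quantum information after erasure, arXiv:2607.17319 (2026).

\bibitem{CAS} C. Castro-Landolt, R. G. Ahmed, and G. Smith, Optimal fidelity over zero-capacity erasure channels, arXiv:2611.30902 (2026).

\bibitem{BDS} C. H. Bennett, D. P. DiVincenzo, and J. A. Smolin, Capacities of quantum erasure channels, Phys. Rev. Lett. \textbf{78}, 3217 (1997).

\bibitem{BO} F. G. S. L. Brand\~ao and J. Oppenheim, Public quantum communication and superactivation, arXiv:1005.1975 (2010).

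\bibitem{SSW} G. Smith, J. A. Smolin, and A. Winter, The quantum capacity with symmetric side channels, IEEE Trans. Inf. Theory \textbf{54}, 4208 (2008).

\bibitem{Kleitman} D. J. Kleitman, Families of non-disjoint subsets, J. Combin. Theory \textbf{1}, 153 (1966).

\bibitem{CMZ} S. Chien, I. Mukherjee, and M. Zhandry, Quantum secret sharing and error correction vs no-cloning, arXiv:2610.00441 (2026).

\bibitem{IH} S. Ishizaka and T. Hiroshima, Asymptotic teleportation scheme as a universal programmable quantum processor, Phys. Rev. Lett. \textbf{101}, 240501 (2008).

\bibitem{BK} S. Beigi and R. K\"onig, Simplified instantaneous non-local quantum computation with applications to position-based cryptography, New J. Phys. \textbf{13}, 093036 (2011).

\bibitem{Dolev} K. Dolev, Constraining the doability of relativistic quantum tasks, arXiv:1909.05403 (2019).

\bibitem{Lovasz} L. Lov\'asz, On the Shannon capacity of a graph, IEEE Trans. Inf. Theory \textbf{25}, 1 (1979).

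\bibitem{Talagrand} M. Talagrand, How much are increasing sets positively correlated?, Combinatorica \textbf{16}, 243 (1996).

\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. \textbf{58}, 13 (1963).

\bibitem{Werner} R. F. Werner, Optimal cloning of pure states, Phys. Rev. A \textbf{58}, 1827 (1998).

\bibitem{Devetak} I. Devetak, The private classical capacity and quantum capacity of a quantum channel, IEEE Trans. Inf. Theory \textbf{51}, 44 (2005).

\bibitem{Gottesman} D. Gottesman, Theory of quantum secret sharing, Phys. Rev. A \textbf{61}, 042311 (2000).

\end{thebibliography}

\end{document}
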